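# A short proof of unbiasedness and finite variance for coupled MCMC estimators of Shapley effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley effects divide the variance of a model output among inputs that may be dependent. Hirono and Goda recently proved that coupled Markov chain Monte Carlo (MCMC) estimates these effects without bias and with finite variance, with no need for exact conditional sampling. We give a simpler proof of their result. One algebraic identity merges the time average and the meeting correction into a single series whose expectations telescope. This removes the single-start estimators of the original proof and the steps needed to reduce to them. Finite variance follows by expanding one square. All the original conclusions are obtained, and the condition on the meeting-time tails is slightly weakened.

**Key words.** Shapley effects, dependent inputs, coupling, unbiased Markov chain Monte Carlo, summation by parts

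**MSC codes.** 65C05, 65C40, 62J10

## 1. Introduction

Variance-based sensitivity analysis asks how much of the variance of a model output should be attributed to each input. Shapley effects [10, 13] answer this question in a way that remains meaningful for dependent inputs. They are commonly estimated by sampling an ordering of the inputs [3, 13] and resampling more and more coordinates along it [6]. Under dependence, each step calls for a conditional distribution, for which an exact sampler may be unavailable.

Hirono and Goda [7] replace the exact draws by coupled Markov chains and remove the resulting bias by the method of [5, 8]. Their main result has two parts. The estimated contributions are unbiased under a convergence condition and an integrability condition [7, Theorem 3.2]. Bounds on moments and meeting times then imply both the integrability condition and finite variance [7, Theorem 3.7].

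Their proof takes the usual route for time-averaged unbiased MCMC. One first shows that an estimator started at a single time is unbiased, and then averages over the starting times; see [8], [2, Appendix A.1], [1, Section 2.3], and [11, Proposition 2.9]. The hypotheses in [7] concern the averaged estimator, so they must first be transferred to each single-start estimator. This takes a comparison of weights and an induction on integrability.

We work with the averaged estimator directly. Its averaging weights are the increments of its correction weights $w_t$. If $Y_t$ and $\widetilde Y_t$ are the evaluations along the two chains, everything that the estimator accumulates at time $t$ is therefore

$$
(w_{t+1}-w_t)Y_t+w_t(Y_t-\widetilde Y_{t-1})=w_{t+1}Y_t-w_t\widetilde Y_{t-1}.
\tag{1.1}
$$

Since $\widetilde Y_{t-1}$ has the law of $Y_{t-1}$, the right-hand side telescopes in expectation, and unbiasedness follows. For the variance, we expand the square of the correction. Neither proof needs an auxiliary lemma, and no result from [7] or from the MCMC literature is assumed.

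Several ingredients have clear antecedents. Debiasing by a series whose expectations telescope was developed for Markov chains by Glynn and Rhee [5, Section 2], and (1.1) reduces to their differences when the averaging window has length one. Craiu and Meng [4, equation (1.2)] regroup the single-start estimator as a terminal value plus equal-time differences. Vanetti and Doucet [14] use one telescoping identity for a window whose length equals the lag. Identity (1.1) is the discrete product rule, but we are not aware of its earlier use to bypass the single-start estimators. The expansion of the square appears for bounded functions in [5, Section 3]. Pairing Hölder's inequality with meeting-time tails follows [8, 9], and its application to adjacent levels is due to [7].

Section 2 sets up the notation and the coupled chains. Section 3 states and proves the two theorems and records the cost bound. Section 4 compares the argument with the original one.

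## 2. Preliminaries

The setting is that of [7]. The input $\boldsymbol X=(X_1,\dots,X_d)$ has law $\rho$ on a product of standard Borel spaces, and the response $f\in L^2(\rho)$ has variance $\sigma^2$. We write $[d]=\{1,\dots,d\}$. For $u\subseteq[d]$, the vector $\boldsymbol X_{-u}$ consists of the coordinates outside $u$.

### 2.1. Shapley effects

Put $C(u)=\mathbb E[\mathbb V[f(\boldsymbol X)\mid\boldsymbol X_{-u}]]$, so that $C(\emptyset)=0$ and $C([d])=\sigma^2$. Input $j$ has unnormalized Shapley effect

$$
\phi_j=\sum_{u\subseteq[d]\setminus\{j\}}\frac{|u|!\,(d-1-|u|)!}{d!}\,\bigl(C(u\cup\{j\})-C(u)\bigr).
$$

Draw a uniform permutation $\pi$ of $[d]$ independently of $\boldsymbol X$, and let $U_\ell=\{\pi(1),\dots,\pi(\ell)\}$, with $U_0=\emptyset$. The coefficient above is the probability that $u$ is the set of predecessors of $j$. Hence

$$
\phi_j=\mathbb E\bigl[C(U_{\pi^{-1}(j)})-C(U_{\pi^{-1}(j)-1})\bigr].
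\tag{2.1}
$$

### 2.2. Conditional pick-freeze representation

For a given $\pi$, let $\mu_\ell^{\boldsymbol x}$ be the law of $\boldsymbol X$ given $\boldsymbol X_{-U_\ell}=\boldsymbol x_{-U_\ell}$. Let $\psi_{\boldsymbol x}(\boldsymbol z)=(f(\boldsymbol x)-f(\boldsymbol z))^2/2$, and write $\mu(h)=\int h\,\mathrm d\mu$.

Once $\pi$ and $\boldsymbol X_{-U_\ell}$ are given, the measure $\mu=\mu_\ell^{\boldsymbol X}$ is fixed and is the law of $\boldsymbol X$. The conditional mean of $\mu(\psi_{\boldsymbol X})$ is thus

$$
\frac12\iint(f(\boldsymbol x)-f(\boldsymbol z))^2\,\mu(\mathrm d\boldsymbol x)\,\mu(\mathrm d\boldsymbol z)=\mu(f^2)-\mu(f)^2 .
$$

Averaging over $\boldsymbol X_{-U_\ell}$ gives the standard identity (cf. [6, Section 5.2])

$$
\mathbb E\bigl[\mu_\ell^{\boldsymbol X}(\psi_{\boldsymbol X})\mid\pi\bigr]=C(U_\ell).
\tag{2.2}
$$

### 2.3. Coupled chains

Let $\boldsymbol V_0,\boldsymbol V_1,\dots$ be independent and identically distributed, and independent of $(\boldsymbol X,\pi)$. Each level $\ell\in[d]$ has an update map $\Phi_\ell(\boldsymbol z,\boldsymbol v)$ whose Markov kernel leaves $\mu_\ell^{\boldsymbol X}$ invariant. The map may also depend on $\boldsymbol X$ and $U_\ell$, and it is jointly measurable. Starting from $\boldsymbol Z_{\ell,0}=\widetilde{\boldsymbol Z}_{\ell,0}=\boldsymbol X$, define the main and auxiliary chains by

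$$
\boldsymbol Z_{\ell,t}=\Phi_\ell(\boldsymbol Z_{\ell,t-1},\boldsymbol V_{t-1}),\qquad
\widetilde{\boldsymbol Z}_{\ell,t}=\Phi_\ell(\widetilde{\boldsymbol Z}_{\ell,t-1},\boldsymbol V_t),\qquad t\ge1.
$$

Their meeting time and their nonnegative evaluations are

$$
\tau_\ell=\inf\{t\ge1:\boldsymbol Z_{\ell,t}=\widetilde{\boldsymbol Z}_{\ell,t-1}\},\qquad
Y_{\ell,t}=\psi_{\boldsymbol X}(\boldsymbol Z_{\ell,t}),\qquad
\widetilde Y_{\ell,t}=\psi_{\boldsymbol X}(\widetilde{\boldsymbol Z}_{\ell,t}).
$$

At level zero, set $Y_{0,t}=\widetilde Y_{0,t}=0$ and $\tau_0=1$.

The symbols $\mathbb E_*$, $\mathbb P_*$, and $\|\cdot\|_r$ denote expectation, probability, and the $L^r$ norm conditional on $(\boldsymbol X,\pi)$. Only two properties of the construction will be used.

- **(P1)** For each $t$, the vectors $(Y_{\ell,t})_{\ell=0}^d$ and $(\widetilde Y_{\ell,t})_{\ell=0}^d$ have the same law under $\mathbb P_*$. Indeed, they arise by applying one function to $(\boldsymbol V_0,\dots,\boldsymbol V_{t-1})$ and to $(\boldsymbol V_1,\dots,\boldsymbol V_t)$.
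- **(P2)** We have $Y_{\ell,t}=\widetilde Y_{\ell,t-1}$ for all $t\ge\tau_\ell$. Indeed, $\boldsymbol Z_{\ell,t}$ and $\widetilde{\boldsymbol Z}_{\ell,t-1}$ are both updated with $\boldsymbol V_t$, so they stay equal once they agree. In particular, the faithfulness assumed in [7] always holds.

## 3. Analysis of the coupled estimator

### 3.1. Contribution estimates

Choose an averaging window $1\le k\le m$ of length $n=m-k+1$, and let $w_t=\min\{1,(t-k)/n\}$ for $t\ge k$. The level estimates and contributions of [7] are

$$
A_\ell=\frac1n\sum_{t=k}^mY_{\ell,t}+\sum_{t>k}w_t\,(Y_{\ell,t}-\widetilde Y_{\ell,t-1}),\qquad
D_{\pi(\ell)}=A_\ell-A_{\ell-1}.
\tag{3.1}
$$

By (P2), the terms of the second sum vanish from time $\tau_\ell$ on. The simulation therefore stops at time $\max(m,\tau_1,\dots,\tau_d)$. Taking absolute values term by term gives the majorant

$$
M_\ell=\frac1n\sum_{t=k}^mY_{\ell,t}+\sum_{t>k}w_t\,|Y_{\ell,t}-\widetilde Y_{\ell,t-1}|.
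\tag{3.2}
$$

Thus $A_0=M_0=0$, $|A_\ell|\le M_\ell$, and $|D_j|\le\sum_\ell M_\ell$. The integrability condition (3.6) of [7] is exactly $\mathbb E[M_\ell]<\infty$.

### 3.2. Unbiasedness

The following statement is [7, Theorem 3.2].

**Theorem 3.1 (Unbiasedness).** *For every $\ell\in[d]$, suppose that $\tau_\ell<\infty$ almost surely, that $\mathbb E[M_\ell]<\infty$, and that*

$$
\lim_{t\to\infty}\mathbb E_*[Y_{\ell,t}]=\mu_\ell^{\boldsymbol X}(\psi_{\boldsymbol X})\quad\text{almost surely}.
\tag{3.3}
$$

*Then the simulation stops almost surely, all $A_\ell$ and $D_j$ are integrable, and*

$$
\mathbb E_*[A_\ell]=\mu_\ell^{\boldsymbol X}(\psi_{\boldsymbol X}),\qquad
\mathbb E[D_j]=\phi_j,\qquad
\sum_{j=1}^dD_j=A_d,\qquad
\mathbb E[A_d]=\sigma^2 .
$$

*Proof.* Termination, integrability, and $\sum_jD_j=A_d$ are immediate from Section 3.1. Fix a level and drop its index. Almost surely $\mathbb E_*[M]<\infty$. Put

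$$
\xi_t=w_{t+1}Y_t-w_t\widetilde Y_{t-1},\qquad t\ge k.
$$

The increment $w_{t+1}-w_t$ is $1/n$ for $t\le m$ and $0$ afterwards. So (1.1) gives $\sum_t\xi_t=A$ and $\sum_t|\xi_t|\le M$. Expectation is additive for the sum of a nonnegative variable and an integrable one, so (P1) gives

$$
\mathbb E_*[w_{t+1}Y_t]=\mathbb E_*[w_tY_{t-1}]+\mathbb E_*[\xi_t].
$$

This recursion starts from $w_k=0$, and $w_{t+1}=1$ for $t\ge m$. By Fubini's theorem and (3.3),

$$
\mathbb E_*[A]=\lim_{t\to\infty}\sum_{s=k}^t\mathbb E_*[\xi_s]=\lim_{t\to\infty}\mathbb E_*[Y_t]=\mu^{\boldsymbol X}(\psi_{\boldsymbol X}).
\tag{3.4}
$$

Now (2.2) yields $\mathbb E[A_\ell\mid\pi]=C(U_\ell)$ at every level. Hence $\mathbb E[A_d]=\sigma^2$, and $\mathbb E[D_j]=\phi_j$ by (2.1). ∎

*Remark 3.2 (Role of the hypotheses).* The first two equalities in (3.4) do not use (3.3). Under the other hypotheses, the limit in (3.3) therefore always exists, and (3.3) is necessary as well as sufficient for $A_\ell$ to be conditionally unbiased. The chains enter only through (P1) and (P2), so the proofs in this section also cover the augmented-state samplers of [7, Remark 3.4].

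### 3.3. Variance bounds

Fix $p\in(2,\infty]$ and put $\alpha=1/2-1/p$. As in [7], the hypotheses concern adjacent levels. Let

$$
G_{\ell,t}=Y_{\ell,t}-Y_{\ell-1,t},\qquad
L_\ell=\sup_{t\ge0}\|G_{\ell,t}\|_p,\qquad
T_\ell=\max(\tau_{\ell-1},\tau_\ell),
$$

and let $\widetilde G_{\ell,t}=\widetilde Y_{\ell,t}-\widetilde Y_{\ell-1,t}$. The tail sum $b_\ell$ of [7] and the quantity $\beta_\ell$ that replaces it here are

$$
b_\ell=\sum_{t>k}w_t\,\mathbb P_*(T_\ell>t)^\alpha,\qquad
\beta_\ell=\Bigl(\sum_{s,t>k}w_sw_t\,\mathbb P_*\bigl(T_\ell>\max(s,t)\bigr)^{2\alpha}\Bigr)^{1/2}.
$$

Since $\mathbb P_*(T_\ell>\max(s,t))^2\le\mathbb P_*(T_\ell>s)\,\mathbb P_*(T_\ell>t)$, we have $\beta_\ell\le b_\ell$. The next theorem thus contains [7, Theorem 3.7], which assumes finite meeting times and the hypotheses below with $b_\ell$ in place of $\beta_\ell$.

**Theorem 3.3 (Finite variance).** *For every $\ell\in[d]$, suppose that (3.3) holds and that $L_\ell$ and $\beta_\ell$ are almost surely finite. Suppose also that*

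$$
\Gamma:=\mathbb E\Bigl[\sum_{\ell=1}^dL_\ell^2(1+2\beta_\ell)^2\Bigr]<\infty .
$$

*Then all $M_\ell$, $A_\ell$, and $D_j$ are square integrable, and $\sum_j\mathbb E[D_j^2]\le\Gamma$. Moreover, the hypotheses and conclusions of Theorem 3.1 hold.*

*Proof.* Finiteness of $\beta_\ell$ forces $\mathbb P_*(T_\ell>t)\to0$, so the meeting times are almost surely finite. Fix $\ell$, and put

$$
\Delta_t=G_{\ell,t}-\widetilde G_{\ell,t-1},\qquad
S_\ell=\frac1n\sum_{t=k}^m|G_{\ell,t}|+\sum_{t>k}w_t|\Delta_t|.
$$

The triangle inequality, applied term by term in (3.2) and (3.1), gives

$$
M_\ell\le M_{\ell-1}+S_\ell,\qquad |D_{\pi(\ell)}|\le S_\ell .
\tag{3.5}
$$

By (P1), $\|\Delta_t\|_p\le2L_\ell$. By (P2), $\Delta_t=0$ unless $T_\ell>t$. Expand the square and apply Hölder's inequality with $1/p+1/p+2\alpha=1$:

$$
\mathbb E_*\Bigl[\Bigl(\sum_{t>k}w_t|\Delta_t|\Bigr)^2\Bigr]
=\sum_{s,t>k}w_sw_t\,\mathbb E_*\bigl[|\Delta_s|\,|\Delta_t|\,\mathbf 1_{\{T_\ell>\max(s,t)\}}\bigr]
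\le4L_\ell^2\beta_\ell^2 .
\tag{3.6}
$$

The average in $S_\ell$ has conditional $L^2$ norm at most $L_\ell$. Hence $\|S_\ell\|_2\le L_\ell(1+2\beta_\ell)$, and so $\sum_\ell\mathbb E[S_\ell^2]\le\Gamma$. Since $M_0=0$, (3.5) gives all the moment assertions. In particular $\mathbb E[M_\ell]<\infty$, and Theorem 3.1 applies. ∎

The average of $N$ independent copies of $(D_1,\dots,D_d)$ is consequently unbiased for $(\phi_1,\dots,\phi_d)$, with mean squared Euclidean error at most $\Gamma/N$.

*Remark 3.4 (The two tail conditions).* At most $2t$ pairs of indices have maximum $t$, so

$$
\beta_\ell^2\le2\sum_{t>k}t\,\mathbb P_*(T_\ell>t)^{2\alpha}.
$$

A tail of exact order $(t\log t)^{-1/\alpha}$ therefore has $\beta_\ell<\infty$ but $b_\ell=\infty$.

For $p=\infty$, we have $\beta_\ell^2=\mathbb E_*[(\sum_{k<t<T_\ell}w_t)^2]\le\mathbb E_*[T_\ell^2]$. For a bounded response, Theorem 3.3 thus needs only (3.3) and $\mathbb E[\tau_\ell^2]<\infty$ at every level. This agrees with the known bound for a single target and a bounded test function [12, Section 2.2].

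### 3.4. Computational cost

The cost bound of [7, Section 3.6] is a count of transitions, which we include unchanged for completeness. At level $\ell$, the main chain makes $m+(\tau_\ell-m)_+$ transitions and the auxiliary chain makes $\tau_\ell-1$. Suppose that each costs at most $c_\ell$, and that all remaining work has conditional mean at most $c_{\rm out}$. Both bounds may depend on $(\boldsymbol X,\pi)$. The total work $\mathcal C$ then satisfies

$$
\mathbb E_*[\mathcal C]\le c_{\rm out}+\sum_{\ell=1}^dc_\ell\,\bigl\{m+\mathbb E_*[\tau_\ell-1]+\mathbb E_*[(\tau_\ell-m)_+]\bigr\}.
$$

Hence $\mathbb E[\mathcal C]<\infty$ whenever the right-hand side is integrable.

## 4. Concluding remarks

We have proved both parts of the main result of [7] from (P1), (P2), and the identity (1.1). The table shows what has become of each step of the original proof.

| Step in [7] | Present proof |
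|---|---|
| Single-start estimators, and identification of their average with $A_\ell$ | Replaced by (1.1) |
| Transfer of the weighted integrability condition to $n$ unweighted ones | Not needed |
| Preliminary induction showing that every $Y_{\ell,t}$, $t\ge k$, is integrable | Not needed |
| Lemma 2.1, applied at each starting time | One use of Fubini's theorem in (3.4) |
| Proposition 3.6, by Hölder, Minkowski, and monotone convergence | The single estimate (3.6) |
| Two telescoping identities and Cauchy–Schwarz across levels | The triangle inequality (3.5) |
| Pick-freeze and permutation identities | Unchanged |

The original proof is already elementary, and both arguments rest on the telescoping principle of [5]. The simplification lies mainly in Theorem 3.1, where the reduction to single starting times disappears and a general window takes no more work than a window of length one. In Theorem 3.3 the saving is smaller, and it comes with a weaker tail condition.

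## Declaration of AI use

This paper was written by Claude, an AI system developed by Anthropic.

## References

[1] Y. F. Atchadé and P. E. Jacob, *Unbiased Markov chain Monte Carlo: what, why, and how*, arXiv:2406.06851, 2024.

[2] N. Biswas, P. E. Jacob, and P. Vanetti, *Estimating convergence of Markov chains with L-lag couplings*, in Advances in Neural Information Processing Systems 32, 2019; arXiv:1905.09971.

[3] J. Castro, D. Gómez, and J. Tejada, *Polynomial calculation of the Shapley value based on sampling*, Comput. Oper. Res., 36 (2009), pp. 1726–1730.

[4] R. V. Craiu and X.-L. Meng, *Double happiness: enhancing the coupled gains of L-lag coupling via control variates*, Statist. Sinica, 32 (2022); arXiv:2008.12662.

[5] P. W. Glynn and C.-H. Rhee, *Exact estimation for Markov chain equilibrium expectations*, J. Appl. Probab., 51A (2014), pp. 377–389; arXiv:1409.4302.

[6] T. Goda, *A simple algorithm for global sensitivity analysis with Shapley effects*, Reliab. Eng. Syst. Saf., 213 (2021), 107702.

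[7] M. Hirono and T. Goda, *Coupled unbiased MCMC for estimating Shapley effects under dependent inputs*, arXiv:2610.36690, 2026.

[8] P. E. Jacob, J. O'Leary, and Y. F. Atchadé, *Unbiased Markov chain Monte Carlo methods with couplings*, J. R. Stat. Soc. Ser. B, 82 (2020), pp. 543–600.

[9] L. Middleton, G. Deligiannidis, A. Doucet, and P. E. Jacob, *Unbiased Markov chain Monte Carlo for intractable target distributions*, Electron. J. Stat., 14 (2020), pp. 2842–2891.

[10] A. B. Owen, *Sobol' indices and Shapley value*, SIAM/ASA J. Uncertain. Quantif., 2 (2014), pp. 245–251.

[11] T. P. Papp and S. Power, *Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity*, arXiv:2612.07272, 2026.

[12] T. P. Papp and S. Power, *Reliable tuning of unbiased Markov chain Monte Carlo*, arXiv:2612.07268, 2026.

[13] E. Song, B. L. Nelson, and J. Staum, *Shapley effects for global sensitivity analysis: theory and computation*, SIAM/ASA J. Uncertain. Quantif., 4 (2016), pp. 1060–1083.

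[14] P. Vanetti and A. Doucet, contribution to the discussion of [8], J. R. Stat. Soc. Ser. B, 82 (2020).
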